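# Completion Times under Partial Battery Recharging: An FPTAS for One Job Weight, None for Two Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that starts a batch of jobs with a charged battery must decide which jobs receive the stored energy. Kumar, Nasiri, Paul, and Gopalakrishnan showed that this decision makes the average completion time NP-hard to minimize, even under partial recharging without setup time. They gave a 2-approximation and left open whether a fully polynomial-time approximation scheme (FPTAS) exists. We study how far their guarantee can be improved in the same model when jobs carry weights. For equal weights we give an FPTAS, which answers their question. Our main result is that a second weight rules this out: for any two fixed distinct positive integer weights, there is no FPTAS and no pseudo-polynomial algorithm unless FPT = W[1]. Under the Exponential Time Hypothesis, two-weight instances of unary size $N$ cannot be solved in time $N^{o(\sqrt{\log N})}$. With the weights 1, 2, and 3, the problem is strongly NP-hard.

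## 1 Introduction

A depot offers standard and express delivery, and one drone serves both. The operator counts each minute that an express customer waits as two minutes, and wants to minimize the resulting total. The drone can charge between trips for as long as the operator chooses.

The best order depends on the battery. Suppose that a standard trip takes one minute and uses six minutes of charge, and that an express trip takes four minutes and uses two minutes of charge. If the battery covers both trips, then flying the standard trip first costs 11 and flying it second costs 13. If the battery is empty, then the same two orders cost 33 and 25. In a longer batch, one priority rule therefore applies until the initial charge runs out, and a different rule applies afterward. The operator must decide which trips fall on each side of that moment.

We ask how accurately this decision can be made in polynomial time.

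### 1.1 The Weighted Scheduling-and-Charging Problem

We use the Scheduling-and-Charging Problem of Kumar et al. [1], with partial recharging, no setup time, and arbitrary execution times and energy demands. Each job has a weight from a fixed set $\mathcal W$ of positive integers. The objective is the weighted sum of completion times, and we call the problem $\mathrm{WSCT}(\mathcal W)$.

For $\mathcal W=\{1\}$, Kumar et al. prove NP-hardness for binary-encoded inputs and give the approximation factors $2$ and $2-2/(n+1)$ for $n$ jobs. They leave open both an FPTAS and a constant factor below two. Their guarantee for weighted jobs requires an initially empty battery.

### 1.2 Results

With equal weights, the factor two improves to $1+\varepsilon$, using $O(n^6/\varepsilon)$ arithmetic operations (Theorem 1).

With any two distinct weights, neither an FPTAS nor a pseudo-polynomial algorithm exists unless FPT = W[1] (Theorem 2). Assuming FPT ≠ W[1], the problem $\mathrm{WSCT}(\mathcal W)$ therefore has an FPTAS exactly when $|\mathcal W|=1$. The Exponential Time Hypothesis (ETH) gives an explicit superpolynomial bound. With weights $\{1,2,3\}$ the problem is strongly NP-hard (Theorem 3).

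The lower bounds come from the two priority rules. We construct jobs whose two weight classes interleave in one way under the first rule, and with a shift under the second. The shift turns the job list into a two-dimensional array, in which we draw a planar system of implications. The initial charge adds one exact linear equation. This equation lets us select one element from each of logarithmically many sets, which suffices to encode a small clique. A third weight lets implications cross.

### 1.3 Scope

All results concern offline scheduling with a constant charging rate, partial recharging, and no setup time. We do not prove strong NP-hardness for two weights, or an upper bound that matches the ETH bound. Our lower bounds do not exclude a scheme that is polynomial for each fixed $\varepsilon$.

## 2 System Model

We recall the model of [1] and collect the facts that the proofs use.

### 2.1 Jobs and Battery

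There are $n$ non-preemptive jobs, all available at time zero. Job $j$ has an execution time $e_j\ge0$, an energy demand $b_j\ge0$, and a weight $w_j\in\mathcal W$. The battery initially holds $B_0\ge0$ units, and its capacity is at least $B_0$ and at least every $b_j$. Before any job, the device may acquire any amount of energy that fits, at one unit per unit of time. A job can start only if the battery covers its demand.

All data are integers. The *unary size* $N$ of an instance is $n$ plus the sum of its numbers. For a set $X$ we write $e(X)=\sum_{j\in X}e_j$, and likewise for other quantities. A function of $X$ is *affine* if it is affine in the indicator vector of $X$.

### 2.2 Schedules and Objective

For a fixed order, acquiring only the deficit of the next job minimizes all completion times at once [1, Section 4]. A schedule is therefore an order, and job $j$ completes at

$$C_j=E_j+(P_j-B_0)^+. \tag{1}$$

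Here $E_j$ and $P_j$ are the total execution time and demand of $j$ and its predecessors, and $x^+=\max(0,x)$. We minimize $\sum_jw_jC_j$. The capacity does not appear in (1), so our constructions do not specify it.

Without a battery, Smith's rule [2] sequences jobs of durations $t_j$ optimally by nondecreasing $t_j/w_j$. Its cost on a set $Z$ is

$$S_t(Z)=\tfrac12\sum_{i,j\in Z}\min(w_it_j,w_jt_i)+\tfrac12\sum_{j\in Z}w_jt_j. \tag{2}$$

Double sums range over ordered pairs and include $i=j$.

### 2.3 Classification

If $B_0=0$, then Smith's rule with $t_j=e_j+b_j$ is optimal. All hardness in Table 1 thus comes from the initial charge.

**Table 1.** Weighted completion time under partial recharging without setup time.

| Weights | $B_0=0$ | Arbitrary $B_0$ |
|---|---|---|
| One value | P | NP-hard [1]; has an FPTAS (Theorem 1) |
| Any two distinct values | P | No FPTAS unless FPT = W[1] (Theorem 2) |
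| $\{1,2,3\}$ | P | Strongly NP-hard (Theorem 3) |

We use two standard facts about graphs with $\nu$ vertices. Unless FPT = W[1], $k$-Clique has no algorithm with running time $F(k)\nu^{O(1)}$ for a computable $F$ [3]. Under ETH, 3-Coloring has no algorithm with running time $2^{o(\nu)}$ [4].

## 3 Partial Recharging with Equal Weights

We begin with the case that admits an FPTAS, and take every weight to be one. Let $R=\sum_jb_j-B_0$. If $R\le0$, then shortest-job-first order is optimal, so assume $R>0$. Following [1], we call the first job that needs a recharge the *separation job*.

Fix a linear order $<_1$ by nondecreasing $e_j$ and a linear order $<_2$ by nondecreasing $e_j+b_j$.

**Lemma 1 (Building a schedule from both ends).** *Some optimal schedule arises as follows. Set aside its separation job $s$. Repeatedly place either the $<_1$-first remaining job in the first free position, or the $<_2$-last remaining job in the last free position. Finally, place $s$ in the position that is left.*

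*Proof.* Write $i\prec j$ if $i<_1j$ and $i<_2j$. Suppose that $i\prec j$ but $j$ is scheduled before $i$. Exchanging them increases no prefix sum of $e$ or of $e+b$. By (1), each completion time equals $\max(E_j,E_j+P_j-B_0)$, so no position completes later. The exchange also reduces the number of $<_1$-inversions. Hence some optimal schedule respects $\prec$.

Let $X$ and $Y$ be the jobs before and after its separation job. Sorting $X$ by $<_1$ and $Y$ by $<_2$ preserves optimality and the separation job.

Consider any nonempty $V\subseteq X\cup Y$. If its $<_1$-first job $i$ were in $Y$ and its $<_2$-last job $j$ were in $X$, then $i\prec j$, which is impossible. At every step, one of the two placements therefore agrees with the sorted schedule. ∎

**Theorem 1 (Equal weights).** *$\mathrm{WSCT}(\{1\})$ can be solved with $O(n^4\max(1,R))$ arithmetic operations. For $0<\varepsilon\le1$, it can be approximated within $1+\varepsilon$ with $O(n^6/\varepsilon)$ arithmetic operations.*

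*Proof.* Suppose that job $j$ has $t$ successors of total demand $z$. By (1), we obtain the objective by charging this job $(t+1)e_j+(R-z)^+$.

Enumerate $s$ and run a dynamic program over the placements of Lemma 1. A state $(V,t,z)$ records the remaining set, the number of jobs placed at the back, and their total demand capped at $R$. A front placement of $j$ costs $(|V|+t+1)e_j$, and a back placement costs $(t+1)e_j+R-z$. When $V$ is empty, we treat $s$ as a back placement and require $z+b_s\ge R$.

The last condition says that no front job waits for charging. Every accepted path therefore has the true cost of its schedule, and the schedule of Lemma 1 is accepted. Each set $V$ is the intersection of a suffix of $<_1$ with a prefix of $<_2$, with $s$ removed. There are $O(n^2)$ such sets for each $s$, and we tabulate their two transitions in $O(n^3)$ operations. The total is $O(n^4R)$.

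For the scheme, put $\eta=R/\lceil n^2/\varepsilon\rceil$. Round every demand up to a multiple of $\eta$, and increase $B_0$ so that $R$ is unchanged. The cost of any order falls by an amount between $0$ and $n^2\eta\le\varepsilon R$. The last job waits $R$ units for charging, so $R\le\mathrm{OPT}$. An optimal order for the rounded instance is therefore a $(1+\varepsilon)$-approximation, and $z$ now takes only $O(n^2/\varepsilon)$ values. ∎

## 4 Hardness with Two Weights

The exchange in Lemma 1 needs equal weights. We now show that, unless FPT = W[1], no other method can extend Theorem 1 to a second weight.

**Theorem 2 (Two weights).** *Fix positive integers $p<q$.*

*(a) Unless FPT = W[1], $\mathrm{WSCT}(\{p,q\})$ has no pseudo-polynomial algorithm and no FPTAS.*

*(b) Under ETH, it has no exact algorithm with running time $N^{o(\sqrt{\log N})}$. It also has no $(1+\varepsilon)$-approximation scheme with running time $T^{o(\sqrt{\log T})}$, where $T$ is the input length divided by $\varepsilon$.*

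The proof has three steps. Schedules encode a quadratic penalty with one linear equation (Section 4.1). The zeros of such a penalty encode the closed sets of a planar digraph (Section 4.2). Closed sets that satisfy one equation encode a clique (Section 4.3).

### 4.1 From Items to Jobs

We first describe the penalties that a schedule can express.

**Definition 1 (Item system).** An *item system* consists of a positive integer $D$, a set $I$ of items, and a penalty $\Phi$. Each item has positive integers $w_j,u_j,v_j$ with

$$u_j-v_j=D(w_j-p). \tag{3}$$

The penalty $\Phi(X)$ is nonnegative for every $X\subseteq I$. It is the sum of an affine function with integer coefficients and

$$Q(X)=\sum_{i,j\in X}w_iw_j\bigl(\min(u_i,u_j)+\min(v_i,v_j)\bigr).$$

Put $\mu_j=w_j(u_j+v_j)$. We require $w(I)$ and $\mu(I)$ to be even, and call $X$ *balanced* if $w(X)=w(I)/2$ and $\mu(X)=\mu(I)/2$.

The number $u_j$ will determine a job's priority before the battery empties, and $v_j$ its priority afterward. Condition (3) offsets the advantage that heavy jobs gain from using the initial charge.

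**Lemma 2 (Scheduling an item system).** *Given an item system and integers $g_j$ $(j\in I)$ and $g^*$, all in unary, we can construct in polynomial time a scheduling instance of polynomial unary size and a threshold. Every job weight is $p$ or an item weight. The optimum is at most the threshold if and only if some balanced $X$ has $\Phi(X)=0$ and $g(X)=g^*$.*

*Proof.* Let $\alpha$ be a large multiple of $p$. The notation $O^*(\cdot)$ hides a fixed polynomial in the unary input size that does not depend on $\alpha$. Put $\Lambda=2\alpha D$ and $y=w(I)/2$.

*Construction.* Item $j$ becomes a job of weight $w_j$ with

$$e_j=w_ju_j+\lambda_j/\alpha,\qquad b_j=\Lambda w_j-\mu_j+g_j/\alpha.$$

We choose the numbers $\lambda_j\in\frac14\mathbb Z$ below. They are $O^*(1)$ and independent of $\alpha$. Add $2\alpha/p$ *anchors*, each with weight $p$, execution time $p\Lambda/2$, and demand zero. The anchors have total weight $2\alpha$ and total execution time $\alpha\Lambda$. Set

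$$B_0=\Lambda y-\mu(I)/2+g^*/\alpha.$$

For large $\alpha$, all these numbers are nonnegative. For $X\subseteq I$, let $\delta=b(X)-B_0$. Then

$$\alpha\delta=2\alpha^2D\,(w(X)-y)-\alpha\,(\mu(X)-\mu(I)/2)+(g(X)-g^*). \tag{4}$$

This is an integer. For large $\alpha$, it is zero exactly when $X$ is balanced and $g(X)=g^*$.

*A lower bound.* Fix the order of the item jobs. Anchors use no energy, and their delays to one another do not depend on their positions. Each anchor therefore adds a cost that depends only on which gap between item jobs it occupies. We may place them all in a cheapest gap.

Let $X$ and $Y=I\setminus X$ be the item jobs before and after the anchors. The charging term in (1) is at least zero on $X$, equals $\delta^+$ on the anchors, and is at least $P_j-B_0$ on $Y$. The cost is therefore at least

$$H(X)=S_e(X)+A+2\alpha\bigl(e(X)+\delta^+\bigr)+w(Y)\bigl(e(X)+\alpha\Lambda+\delta\bigr)+S_{e+b}(Y),$$

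where $A$ is the cost of the anchors alone. If $\delta=0$, then Smith's rule on each side attains $H(X)$.

*Expanding the bound.* We write "const" for terms that do not depend on $X$. By (3),

$$2\alpha e(X)+\alpha\delta+\alpha\Lambda w(Y)=\text{const}+\alpha D\sum_{j\in X}w_j(w_j-p)+\sum_{j\in X}(2\lambda_j+g_j).$$

Also, $e_j+b_j=w_j(\Lambda-v_j)+O^*(1/\alpha)$. By (2), the part of $S_{e+b}(Y)$ that involves $\Lambda$ is $\alpha D\bigl(w(Y)^2+\sum_{j\in Y}w_j^2\bigr)$. The two sums of $w_j^2$ add up to a constant. Using $2\delta^+=\delta+|\delta|$, we obtain

$$
\begin{aligned}
H(X)={}&\text{const}+\alpha D\bigl(w(Y)^2-p\,w(X)\bigr)+\alpha|\delta|+w(Y)\delta\\
&+\Psi(X)+\sum_{j\in X}(2\lambda_j+g_j)+O^*(1/\alpha),
\end{aligned}\tag{5}
$$

where

$$
\begin{aligned}
\Psi(X)={}&\tfrac12\sum_{i,j\in X}w_iw_j\min(u_i,u_j)-\tfrac12\sum_{i,j\in Y}w_iw_j\max(v_i,v_j)\\
&+\sum_{j\in X}\bigl(w(Y)+\tfrac12w_j\bigr)w_ju_j-\tfrac12\sum_{j\in Y}w_j^2v_j.
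\end{aligned}
$$

Suppose that $w(X)=w(Y)=y$. The second term of $\Psi$ then equals

$$\tfrac12\sum_{i,j\in Y}w_iw_j\min(v_i,v_j)-y\sum_{j\in Y}w_jv_j.$$

A double sum over $Y$ differs from the same sum over $X$ by an affine function. On these sets, $\Psi$ is thus $Q/2$ plus an affine function with half-integer coefficients of size $O^*(1)$. Choose the $\lambda_j$ so that $\Psi(X)+\sum_{j\in X}(2\lambda_j+g_j)$ equals $\Phi(X)/2$ plus a constant on these sets. For a computable number $\tau$, equation (5) becomes

$$H(X)=\tau+\tfrac12\Phi(X)+\alpha|\delta|+y\delta+O^*(1/\alpha)\qquad\text{when }w(X)=y. \tag{6}$$

*The threshold.* Take $\alpha\ge2w(I)$, so that $\alpha|\delta|+w(Y)\delta\ge\alpha|\delta|/2$. If $w(X)\ne y$, then (4) gives $|\delta|\ge\alpha$ for large $\alpha$, and (5) gives $H(X)\ge\tau+\alpha^2/2-O^*(\alpha)$. A polynomially large $\alpha$ meets all earlier requirements, makes this bound exceed $\tau+1$, and makes the error in (6) smaller than $1/8$.

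If $\delta=0$ and $\Phi(X)=0$, then a schedule of cost at most $\tau+1/8$ exists. For every other $X$ we have $H(X)\ge\tau+3/8$, because $\Phi(X)$ and $\alpha|\delta|$ are nonnegative integers. We use the threshold $\tau+1/4$. Multiplying all times and energies, and the threshold, by $4\alpha$ makes the instance integral. ∎

### 4.2 From Planar Digraphs to Items

A vertex set $Z$ of a digraph is *closed* if every arc with its tail in $Z$ has its head in $Z$. All our digraphs are orientations of simple graphs.

We use the following theorem [5, 6]. Every planar graph has a drawing, computable in polynomial time, in which the vertices are disjoint horizontal segments and each edge is a vertical segment that joins its two ends and meets no other vertex.

**Lemma 3 (Drawing with two weights).** *Given a planar digraph, we can construct in polynomial time an item system with weights in $\{p,q\}$ and polynomially bounded numbers. It has a distinct item $j(a)$ for each vertex $a$. With $Z(X)=\{a:j(a)\in X\}$:*

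*(a) if $\Phi(X)=0$, then $Z(X)$ is closed;*

*(b) every closed set equals $Z(X)$ for some balanced $X$ with $\Phi(X)=0$.*

*Proof.* Take a drawing as above. Lengthen and perturb its segments slightly, so that the horizontal segments have distinct heights, and their endpoints and the vertical segments all have distinct abscissas. Above the drawing, place a vertical translate of it with all arcs reversed. This copy serves only to make $X$ balanced.

*Rows and columns.* Each abscissa of a vertical segment becomes one *arc column*. Between consecutive abscissas of endpoints or vertical segments, and beyond the first and the last, insert a *block* of at least $M$ *plain columns*. We fix $M$ below. Number all columns $1,\dots,L$, padding the last block so that $D=L/(q-p)$ is an integer.

Put the $s$-th lowest horizontal segment in row $2s(p^2+2)+1$. Odd rows have weight $p$, and even rows have weight $q$.

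*Bars and items.* A *bar* is an interval of columns in one row. Each horizontal segment gives a *vertex bar*. Each vertical segment gives a one-column bar, called a *link*, in every row strictly between its ends.

A bar in row $i$ on columns $c_1,\dots,c_2$ has two items, both with the weight of that row:

$$\text{a left item with }u=\lfloor i/2\rfloor L+c_1-1,\qquad\text{a right item with }u=\lfloor i/2\rfloor L+c_2.$$

Equation (3) gives $v=u$ in odd rows and $v=u-L$ in even rows. We let $j(a)$ be the right item of the vertex bar of $a$ in the lower copy.

Given $X$, put $\xi_j=\mathbf 1\{j\in X\}$ for a right item and $\xi_j=\mathbf 1\{j\in X\}-1$ for a left item. For a bar $\beta$, let $z_\beta\in\{0,1\}$ indicate whether its right item is in $X$. Let $d_\beta\in\{-1,0,1\}$ be the sum of $\xi_j$ over its two items. Call $X$ *proper* if every $d_\beta$ is zero, that is, if $X$ contains exactly one item of each bar.

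*Sites.* A *site* is a pair $(i,c)$ with $i\ge0$ and $1\le c\le L$. Define

$$f(2k,c)=\sum_{j:\,u_j\ge kL+c}w_j\xi_j,\qquad f(2k+1,c)=\sum_{j:\,v_j\ge kL+c}w_j\xi_j.$$

Expanding the squares shows that the sum of $f^2$ over all sites is $Q(X)$ plus an affine function with integer coefficients.

A bar in row $i$ *covers* the sites $(i-1,c)$ and $(i,c)$ for each of its columns $c$. The definitions give two facts.

- **(F1)** For $c<L$, the difference $f(i,c)-f(i,c+1)$ is the sum of $w_j\xi_j$ over the items of those bar ends that lie between columns $c$ and $c+1$ and whose bars cover sites with first coordinate $i$.
- **(F2)** If $X$ is proper, then $f$ at a site equals $\sum w_\beta z_\beta$ over the bars that cover it.

Along an arc, from tail to head, we meet a vertex bar $\beta_0$, links $\beta_1,\dots,\beta_\ell$, and a vertex bar $\beta_{\ell+1}$. Here $\ell$ is odd and at least three. The bars $\beta_{t-1}$ and $\beta_t$ have different weights and cover one common site, the $t$-th *joint* of the arc. Every other covered site is covered by a single vertex bar.

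*The penalty.* Let $\Phi(X)$ be the sum of the following terms over all sites. At a joint, $w,w'$ and $z,z'$ refer to its two bars. The last column follows from (F2).

| Site | Term | Value if $X$ is proper |
|---|---|---|
| Uncovered | $f^2$ | $0$ |
| Covered once | $f(f-p)$ | $0$ |
| Odd-numbered joint | $f^2-w^2z-w'^2z'$ | $2ww'zz'$ |
| Even-numbered joint | $f^2-w^2z-w'^2z'+2ww'(1-z-z')$ | $2ww'(1-z)(1-z')$ |

Thus $\Phi$ is $Q$ plus an affine function with integer coefficients. Let $J$ be the number of covered sites in arc columns; it does not depend on $M$. Every term is at least $-4w_{\max}^2$, where $w_{\max}$ is the largest allowed weight. Set $M=4w_{\max}^2J+1$. The arc columns then contribute more than $-M$ in total, and all numbers are polynomially bounded.

*Plain columns.* We claim that the terms of a plain column $c$ have a nonnegative sum, which is zero only if every term is zero.

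For each row $i$, let $h_i$ be the sum of $w_j\xi_j$ over all items that have the weight of row $i$ and satisfy $u_j\ge\lfloor i/2\rfloor L+c$. Then $h_i$ is a multiple of the weight of row $i$, and

$$f(i,c)=h_i+h_{i+1}.$$

A negative term can occur only at a site of a vertex bar with $0<f<p$, and it is at least $-p^2/4$. Let the bar be in row $r$, and suppose that the site is $(r,c)$. Since $p$ divides $h_r$, it does not divide $h_{r+1}$.

We show that the uncovered sites $(r+1,c),\dots,(r+p^2,c)$ contribute at least $p^2$. This is clear if $f$ is nonzero at all of them. Otherwise $h_i=-h_{i+1}$ for some $i$ in this range, so $h_i$ is a common multiple of $p$ and $q$. Take the least $i\ge r+1$ for which $h_i$ is a common multiple. Then $i\ge r+2$, and $h_{i-1}$ is not a common multiple. Hence $f(i-1,c)$ is a nonzero multiple of the weight of row $i-1$, and its square is at least $p^2$.

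For the site $(r-1,c)$, the same argument uses the $p^2$ sites below it. The spacing of the rows makes all these groups of sites disjoint. Every negative term is therefore strictly outweighed, which proves the claim.

*Improper sets have positive penalty.* By (F1), all columns of a block have the same terms. If some plain column has a positive sum, then its block contributes at least $M$, and $\Phi(X)>0$.

Otherwise $f=0$ at every uncovered site of every plain column, and we show that $X$ is proper. Consider a joint $(i,c)$ of two links $\beta,\beta'$. The sites $(i,c\pm1)$ are uncovered and lie in plain columns, so (F1) gives

$$0=f(i,c-1)-f(i,c+1)=w_\beta d_\beta+w_{\beta'}d_{\beta'}.$$

The two weights differ, so $d_\beta=d_{\beta'}=0$. Every link has such a joint.

Now let $\beta$ be a vertex bar in row $r$ on columns $c_1,\dots,c_2$. The two items of each link cancel in (F1), so $0=f(r,c_1-1)-f(r,c_2+1)=p\,d_\beta$. Hence $X$ is proper. Together with the table, this proves that $\Phi\ge0$ everywhere and that every zero of $\Phi$ is proper.

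*Closed sets.* Suppose that $\Phi(X)=0$, and write $z_t$ for $z_{\beta_t}$ along an arc. If $z_0=1$, then the joints successively force $z_1=0$, $z_2=1$, and so on. Since $\ell+1$ is even, $z_{\ell+1}=1$. This proves (a).

Given a closed set, define a proper $X$ as follows. In the lower copy, give each vertex bar the indicator of its vertex. On the links of each arc, put $z_t=z_0$ for even $t$ and $z_t=1-z_0$ for odd $t$. All joint terms vanish, the last one because $z_0\le z_{\ell+1}$.

Give each bar of the upper copy the complementary value. Reversing an arc changes joint number $t$ to $\ell+2-t$, which has the opposite parity, so these joint terms vanish too. From each bar and its translate, $X$ takes the left item of one and the right item of the other. It thus takes half of their total $w$ and half of their total $\mu$. This proves (b). Applying it to the empty closed set shows that $w(I)$ and $\mu(I)$ are even. ∎

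### 4.3 From Grid Constraints to Closed Sets

A *grid constraint instance* has one variable with domain $[m]=\{1,\dots,m\}$ at each vertex of the $k\times k$ grid, where $k,m\ge2$. Each grid edge lists the allowed pairs of values of its ends. A solution assigns values so that every edge receives an allowed pair.

**Lemma 4 (Closed sets with one equation).** *Given a grid constraint instance, we can construct in time $2^{O(k^2)}m^{O(1)}$ a planar digraph with $O(k^2m^2)$ vertices, and integers $g_a$ and $g^*$ of absolute value $2^{O(k^2)}m^{O(1)}$. The instance has a solution if and only if some closed set $Z$ has $g(Z)=g^*$.*

*Proof.* Each gadget is an orientation of the square grid on $[m]^2$. A *marker* at a grid point is an additional vertex with a single arc to that point. Certain sides of the square are *ports*, and each port is a directed path. The *reading* of a marker at a port of its own gadget is the number of port vertices that it reaches. These vertices form a final segment of the port.

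*Variable gadgets.* Direct every grid edge away from the antidiagonal $x+y=m+1$. All four sides are ports: the top points east, the bottom west, the right side north, and the left side south. For each value $a$, put a marker at $(a,m+1-a)$. It reaches the northeast and southwest quadrants of that point. Its reading is $a$ at the bottom and right ports, and $m+1-a$ at the top and left ports. Each port thus encodes the value bijectively.

Place these gadgets at the vertices $(i,j)$ of the $k\times k$ grid, and reflect a gadget left to right when $i+j$ is odd. Facing ports of neighboring gadgets then point in the same direction.

*Edge gadgets.* Direct every grid edge toward smaller coordinates. The ports are the two sides that end at the sink $(1,1)$, and a marker at $(x,y)$ has readings $x$ and $y$. Pair each port $P$ with the facing port $P'$ of one of the two variable gadgets. Put a marker at $(x,y)$ exactly when these readings encode an allowed pair. For each $t$, add an arc from the $t$-th vertex of $P'$ to the $t$-th vertex of $P$.

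Draw the edge gadget as a diamond between the two variable gadgets, with its sink pointing in the common direction of their facing ports. Each $P$ then faces $P'$ and runs the same way, so the new arcs do not cross. The digraph is planar.

*The equation.* Number the gadgets $0,\dots,K-1$, where $K<3k^2$. Define three linear functions of a vertex set $Z$:

- $g_1(Z)$ is the number of markers in $Z$;
- $g_2(Z)$ is the sum of $2^\gamma$ over these markers, where $\gamma$ is the marker's gadget;
- $g_3(Z)$ is $2\sum_P|Z\cap P|$, summed over the ports of edge gadgets, minus the sum of all readings of these markers.

Let $\Gamma$ be $2^K$ times the number of vertices. Set $g=g_1+\Gamma g_2+\Gamma^2g_3$ and $g^*=K+\Gamma(2^K-1)$. Since $0\le g_1,g_2<\Gamma$, the equation $g(Z)=g^*$ is equivalent to

$$g_1(Z)=K,\qquad g_2(Z)=2^K-1,\qquad g_3(Z)=0. \tag{7}$$

*The "only if" direction.* Given a solution, choose its marker in every gadget, and let $Z$ be the set reachable from these markers. Paired ports have the same reading. The only vertex of $P$ reachable from the other port of its edge gadget is the sink, which every reading already counts. Hence $|Z\cap P|$ equals the common reading, and (7) holds.

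*The "if" direction.* Let $Z$ be closed and satisfy (7). The first two equations write $2^K-1$ as a sum of $K$ powers of two. Merging two equal powers shortens such a sum, and repeated merging ends at the binary representation, which has $K$ terms. No merge is therefore possible, and $Z$ contains exactly one marker of each gadget.

Write $r_P$ and $r_{P'}$ for the readings of these markers at paired ports. Closedness gives $|Z\cap P|\ge\max(r_P,r_{P'})$, while

$$0=g_3(Z)=\sum_P\bigl(2|Z\cap P|-r_P-r_{P'}\bigr).$$

Hence $r_P=r_{P'}$ for every $P$. The values chosen in the variable gadgets form an allowed pair on every edge. ∎

### 4.4 Completing the Reduction

*Proof of Theorem 2.* Consider $k$-Clique in a graph with $\nu$ vertices. We use the Grid Tiling encoding [7, 3]. Variable $(i,j)$ takes a pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighbors with the same $i$ agree on the first vertex, and neighbors with the same $j$ agree on the second. All these conditions can be written into the lists of allowed pairs. The resulting instance has $m=\nu^2$, and it has a solution exactly when the graph has a $k$-clique.

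Apply Lemma 4 and then Lemma 3. Give item $j(a)$ the coefficient $g_a$, give all other items coefficient zero, and apply Lemma 2. The optimum of the resulting instance of $\mathrm{WSCT}(\{p,q\})$ determines whether the clique exists. Both the construction time and the unary size $N$ are at most

$$2^{O(k^2)}\nu^{O(1)}. \tag{8}$$

A pseudo-polynomial algorithm would therefore give FPT = W[1]. The optimum is an integer of at most $N^2$, so an approximation scheme with $\varepsilon=1/(N^2+1)$ is exact. This proves (a).

For (b), take a 3-Coloring instance with $s$ vertices, and split them evenly into $k=\lceil s^{1/3}\rceil$ groups. Form a graph whose vertices are the proper colorings of single groups, joining compatible colorings of different groups. It has $\nu\le k3^{\lceil s/k\rceil}$ vertices, and it has a $k$-clique exactly when the instance is 3-colorable. By (8), $\log N=O(s^{2/3})$. A running time of $N^{o(\sqrt{\log N})}$ is then $2^{o(s)}$, contrary to ETH. With the same choice of $\varepsilon$ we have $T=N^{O(1)}$, which gives the bound for schemes. ∎

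**Corollary 1 (Classification by weight set).** *Assume FPT ≠ W[1]. For a fixed nonempty set $\mathcal W$ of positive integers, $\mathrm{WSCT}(\mathcal W)$ has an FPTAS if and only if $|\mathcal W|=1$. The same holds for pseudo-polynomial algorithms.*

## 5 Hardness with Three Weights

Lemma 3 needs planarity because a chain of links covers every site between its ends. A third weight lets the chain skip the two sites of a vertex bar.

**Theorem 3 (Three weights).** *$\mathrm{WSCT}(\{1,2,3\})$ is strongly NP-hard, and it has no FPTAS unless P = NP.*

*Proof.* We extend Lemma 3, with $p=1$ and $q=2$, to every digraph. Draw the vertices as horizontal segments and the arcs as vertical segments, now allowing crossings. Here $D=L$, and we take $w_{\max}=3$.

Suppose that an arc in column $c$ crosses the vertex bar in row $r$. Replace its links in rows $r-1,r,r+1$ by one link of weight 3, whose items have the $u$-values of the removed link in row $r+1$. By (3), these items have $v=u-2L$. Facts (F1) and (F2) therefore hold if we say that the new link covers $(r+1,c)$ and $(r-2,c)$. It avoids both sites of the crossed bar, and it forms joints with the weight-1 links in rows $r+2$ and $r-2$.

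Every arc still has an odd number of links, and consecutive bars still have different weights. The claim about plain columns is now immediate, because $f(f-1)\ge0$ for every integer $f$. The rest of the proof of Lemma 3 applies unchanged.

We finish with the classical reduction from Clique to a precedence-constrained knapsack [8]. Given a graph with $\nu$ vertices and $k\le\nu$, create a node of coefficient 1 for each vertex. For each edge, create a node of coefficient $\nu+1$ with arcs to its two ends. A closed set has total $k+(\nu+1)\binom k2$ exactly when it consists of the vertices and edges of a $k$-clique. Lemma 2 now gives a scheduling instance of polynomial unary size. As before, an FPTAS would solve this instance exactly in polynomial time. ∎

## 6 Related Work

### 6.1 Battery Recharging

The closest work is that of Kumar et al. [1]. They prove that the jobs on the two sides of the separation job follow different sorting rules, and Lemma 1 builds on their exchange argument. Their Partition reduction places a zero-demand anchor between jobs with parameters of the form $(x,\Lambda-2x)$. Lemma 2 develops that idea: with unit weights and no perturbation, our item jobs have the same form. Their reduction does not give strong NP-hardness, and Theorem 1 shows that equal weights cannot give it unless P = NP.

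### 6.2 Resource Supplies and Interrupted Machines

Several problems that split a schedule into two parts have an FPTAS for arbitrary weights. Kis [9] gives one for a non-renewable resource supplied at two dates. Kellerer and Strusevich [10] give one for a machine with a single period of non-availability. In those problems both parts follow the same ratio order, whereas our lower bounds use two different orders. With many supply dates, Bérczi et al. [11] prove strong NP-hardness even for unit weights and unit resource requirements.

Formula (1) also resembles a two-machine concurrent open shop, which is strongly NP-hard with unit weights [12]. There the bottleneck machine may change many times, while here it changes at most once. Writing the cost of Smith's rule through quadratic expressions goes back to Eastman et al. [13].

### 6.3 Closed Sets and Grid Tiling

Johnson and Niemi [8] study knapsack problems with precedence constraints. Kolliopoulos and Steiner [14] give an FPTAS when the precedence order is the intersection of two linear orders, and our dynamic program uses the same kind of structure. Grid Tiling is due to Marx [7]. Counting with powers of two, summing nonnegative slacks into one equation, and grouping vertices to obtain ETH bounds are standard devices.

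## 7 Conclusions

Under partial recharging without setup time, the factor-two guarantee for the average completion time improves to an FPTAS. Unless FPT = W[1], that improvement does not extend to any two distinct weights. For the weights 1, 2, and 3, it does not extend unless P = NP. Both obstacles disappear when the battery starts empty.

### Open Problems

*Two weights.* Lemma 4 doubles its coefficients with each gadget, so it does not prove strong NP-hardness. It remains to determine the best running time in terms of the unary size.

*Structured job classes.* Our jobs have unrelated execution times and demands. The proofs do not classify the weighted objective for equal demands or for equal execution times.
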